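# Optimal Binary $(n,n-2)$ Quantum Random Access Codes Are Classified by Equilateral Polygons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary $(n,m)$ quantum random access code (QRAC) stores $n$ bits in $m$ qubits so that any one requested bit can be guessed. For $m\in\{n-1,n-2\}$, Tan and Jafar showed that the best average success probability is $\frac12+\frac12\sqrt{m/n}$. Suzuki then proved that the optimal $(n,n-1)$ code is unique, and exhibited continuous families of inequivalent optimal $(n,n-2)$ codes. We ask what space the optimal $(n,n-2)$ codes form. For every $n\ge3$, we prove that their unitary equivalence classes form exactly the space of closed equilateral planar $n$-gons with labeled sides, modulo rotation. The classification is stable. A code whose average success probability is within $\epsilon$ of the optimum lies within root-mean-square distance $\mathrm{poly}(n)\,\epsilon^\gamma$ of an optimal code, with $\gamma=1/2$ for odd $n$ and $\gamma=1/4$ for even $n$. Both exponents are best possible. The same argument gives the sharp exponent $1/2$ for $(n,n-1)$ codes, answering a question of Suzuki. It also follows that real $2^{n-2}$-dimensional codes attain the $(n,n-2)$ optimum if and only if $n$ is even.

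## 1 Introduction

In a binary $(n,m)$ QRAC [1], a sender encodes a uniform string $x\in\{0,1\}^n$ into $m$ qubits. A receiver is given a uniform index $i$ and tries to output $x_i$. The largest possible average success probability is denoted $P^{Q,\mathrm{avg,opt}}_{n,m}$.

Once this value is known, one can ask which codes attain it. The answer determines what a high score certifies about an untrusted device of known dimension, which is the subject of prepare-and-measure self-testing [10, 11]. When the optimal code is not unique, the optimal codes form a space with a shape of its own. We determine this space for $m=n-2$, and show that its singular points govern how robust the certification is.

### 1.1 Prior work and problem status

Tan and Jafar [2] proved a converse matching the constructions of Suzuki [3], Kondo et al. [4] and Akibue et al. [5], and so obtained
$$
P^{Q,\mathrm{avg,opt}}_{n,m}=\frac12+\frac12\sqrt{\frac mn},\qquad m\in\{n-1,n-2\}.\tag{1}
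$$
Following Lin and de Wolf [7], they study the pretty good measurement (PGM) for the whole string. They combine bounds of Renes [8] and Nayak [9] with a parity constraint on the PGM channel.

Suzuki [6] analyzed equality in this converse for $m=n-1$ and proved that the optimal code is unique up to a unitary. He left open the problem of bounding the distance of a nearly optimal code from it. Such bounds were known for the $(2,1)$ code [10]. Essayag and Zabokritskiy independently obtained a related classification for codes that hide the parity of the input (see [12] and the account in [6]).

For $m=n-2$ and $n\ge4$, Suzuki [6] showed that uniqueness fails. He assigns an angle to each bit, generalizing the construction of [5], and obtains a continuous family of inequivalent optimal codes with identical statistics. His angle configurations play the role of the polygons below. In his $(4,2)$ example, doubling the angles gives the sides of a rhombus. We therefore claim no novelty for the existence of such codes. Our contribution is the converse: no other optimal codes exist, and every nearly optimal code is close to one of them.

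### 1.2 Main results and proof idea

Let $\mathbb T$ be the unit circle in $\mathbb C$, and let
$$
\mathcal M_n=\{z\in\mathbb T^n: z_1+\dots+z_n=0\}/\mathbb T
$$
be the space of closed equilateral planar $n$-gons with labeled sides, modulo rotation. Self-intersections are allowed. Theorem 2 gives, for all $n\geq 3$, a homeomorphism
$$
\{\text{optimal }(n,n-2)\text{ QRACs}\}/\text{unitary equivalence}\;\cong\;\mathcal M_n.\tag{2}
$$
These polygon spaces are well understood [13]. For odd $n$, $\mathcal M_n$ is a smooth manifold of dimension $n-3$. For even $n$, it is singular at the collinear polygons. For example, the optimal $(4,2)$ codes form three circles that meet pairwise, and the optimal $(5,3)$ codes form a surface of genus four.

Theorem 1 shows that a code falling $\epsilon$ short of (1) is within distance $n^C\epsilon^\gamma$ of an optimal code. Here the distance is the root-mean-square distance (4), $C$ is an absolute constant, and
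$$
\gamma=\begin{cases}1/4,& m=n-2\text{ and }n\text{ is even},\\ 1/2,& m=n-2\text{ and }n\text{ is odd, or }m=n-1.\end{cases}\tag{3}
$$
The prefactor is polynomial in $n$, although the dimension is exponential. Theorem 3 shows that $\gamma$ cannot be increased for any $n$. Corollary 1 identifies the collinear polygons with the real optimal codes, which are tensor products of two optimal $(n/2,n/2-1)$ codes.

The proof first rewrites the converse of [2] as an identity with nonnegative terms. As in the treatment of $m=n-1$ in [6], we then regard the overlaps between even and odd strings as phases on the edges of the hypercube. For $m=n-2$, the phase around a square face is no longer forced to be $-1$. The key step is that the edge phases define unitaries $u_1,\dots,u_{n-1}$ satisfying
$$
(u_1+\dots+u_{n-1})^2=I .
$$
The off-diagonal part of this equation makes the $u_j$ anticommute, and this forces each $u_j^2$ to be a scalar. The diagonal part says that these scalars close up into a polygon.

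## 2 QRACs, Polygon Codes, and the Full-String PGM

### 2.1 Average-case model and distance between codes

Throughout, $m\ge1$ and $r:=n-m\in\{1,2\}$. We write
$$
N=2^n,\qquad d=2^m=\frac N{2r},\qquad b=\sqrt{\frac mn},\qquad \kappa=\frac1{\sqrt{rn}} .
$$
A QRAC $\mathfrak C$ consists of states $\rho_x$, $x\in\{0,1\}^n$, and binary POVMs $\{M_{0|i},M_{1|i}\}$, $i\in[n]$, on a complex Hilbert space $\mathcal H$ of dimension $d$. Smaller spaces are included by padding, and there is no shared randomness. We describe the $i$th POVM by the Hermitian contraction $A_i=M_{0|i}-M_{1|i}$. The average success probability and the *gap* are
$$
P^{\mathfrak C}=\frac12+\frac1{2nN}\sum_{x,i}(-1)^{x_i}\operatorname{Tr}(\rho_xA_i),\qquad \epsilon=\frac{1+b}2-P^{\mathfrak C}.
$$
With $\|\cdot\|_1$ the trace norm and $\|\cdot\|_F$ the Frobenius norm, define
$$
\operatorname{dist}(\mathfrak C,\mathfrak C')^2=\min_{J\text{ unitary}}\Big\{\frac1N\sum_x\|\rho_x-J\rho'_xJ^*\|_1^2+\frac1{nd}\sum_i\|A_i-JA_i'J^*\|_F^2\Big\}.\tag{4}
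$$
Two codes are *equivalent* if their distance is zero. Inputs and queries are not relabeled. On equivalence classes, $\operatorname{dist}$ is a metric bounded by $\sqrt8$.

For matrices of any size, put $\tau(X)=\operatorname{Tr}(X)/N$ and $\|X\|=\|X\|_F/\sqrt N$. The letter $C$ denotes an absolute constant that may change from line to line. We write
$$
X\approx Y\quad\text{if}\quad\|X-Y\|\le n^C\sqrt\epsilon .
$$
For functions of a string, $\approx$ refers to the corresponding diagonal matrices. The relation is preserved when we multiply by an operator of operator norm at most $n^C$, set the same entries to zero on both sides, or add or chain polynomially many relations. When $\epsilon=0$ it is equality.

If $X$ is a matrix or block matrix indexed by strings, $X^{(k)}$ keeps only the entries $(x,y)$ at Hamming distance $d_{\mathrm H}(x,y)=k$.

### 2.2 Polygon codes

Let $E$ and $O$ be the sets of strings of even and odd weight. On $\mathbb C^E\oplus\mathbb C^O$, let $Z_j|x\rangle=(-1)^{x_j}|x\rangle$, and let
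$$
a_j|x\rangle=(-1)^{x_1+\dots+x_{j-1}}\,x_j\,|x\oplus e_j\rangle
$$
be the Jordan–Wigner annihilation operators. For $z\in\mathbb T^n$, put
$$
c_j=a_j+z_ja_j^*,\qquad f=\kappa\sum_jc_j .
$$
The $c_j$ are pairwise anticommuting unitaries, with $c_j^2=z_jI$ and $c_j^*=\bar z_jc_j$. The operator $Z_i$ anticommutes with $c_i$ and commutes with the other $c_j$. Hence
$$
f^2=\kappa^2\Big(\sum_jz_j\Big)I,\qquad ff^*+f^*f=\frac2rI,\qquad [Z_i,f]=2\kappa Z_ic_i.\tag{5}
$$

Call $z$ *admissible* if $r=2$ and $\sum_jz_j=0$, or if $r=1$ and $z=(1,\dots,1)$. In both cases (5) gives $ff^*f=f$, so the block $U_z:\mathbb C^O\to\mathbb C^E$ of $f$ is a partial isometry. The projections $\Pi_z=U_zU_z^*$ and $U_z^*U_z$ have constant diagonal $1/r$, and therefore have rank $d$.

The code $\mathfrak C_z$ lives on the range $\mathcal H_z$ of $\Pi_z$. Its unit state vectors and its observables are
$$
\psi_x^z=\begin{cases}\sqrt r\,\Pi_z|x\rangle,&x\in E,\\ \sqrt r\,U_z|x\rangle,&x\in O,\end{cases}
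\qquad A_i^z=\frac{\Pi_zZ_i\Pi_z+U_zZ_iU_z^*}{2b}.\tag{6}
$$

To tell codes apart we use the Bargmann invariants [14] of the square faces of the hypercube,
$$
\beta_{jk}(x)=\operatorname{Tr}\big(\rho_x\,\rho_{x\oplus e_j}\,\rho_{x\oplus e_j\oplus e_k}\,\rho_{x\oplus e_k}\big),\qquad x\in E,\ j\ne k .
$$
Their average $\beta_{jk}$ over $x\in E$ is a Lipschitz function of the code for the metric (4), with an absolute Lipschitz constant.

### 2.3 The full-string PGM and its amplitude matrix

Given any code, choose $d\times\ell$ matrices $V_x$ with $V_xV_x^*=\rho_x$. We take $\ell=1$ if all states are pure, and $\ell=d$ otherwise. Place them side by side in a matrix $V$, and take a polar decomposition
$$
V=S\Omega,\qquad S=\Big(\sum_x\rho_x\Big)^{1/2},\qquad\Omega\Omega^*=I .
$$
Write $\Omega_x$ for the blocks of $\Omega$. The effects $Q_x=\Omega_x\Omega_x^*$ form the full-string PGM, extended to all of $\mathcal H$.

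The Hermitian block matrix $R=\Omega^*S\Omega=\Omega^*V$ contains the amplitudes of the PGM channel, since $\operatorname{Tr}(\rho_xQ_y)=\|R_{yx}\|_F^2$. Thus $q_k=\|R^{(k)}\|^2$ is the probability that the PGM gets exactly $k$ bits wrong.

Let $Z_i$ act on block $x$ as $(-1)^{x_i}$, and put $\Sigma=Z_1\cdots Z_n$. The PGM observables for the $i$th bit and for the parity are
$$
B_i=\Omega Z_i\Omega^*,\qquad\Gamma=\Omega\Sigma\Omega^* .
$$
The slack in Nayak's bound is
$$
\nu=\frac1{2r}-q_0=\frac1N\sum_x\operatorname{Tr}\big((I-\rho_x)Q_x\big)\ge0 .
$$
We also use the positive semidefinite form $\langle X,Y\rangle_S=\tau(SX^*SY)$, whose seminorm is $\|X\|_S=\|S^{1/2}XS^{1/2}\|$.

Finally, define numbers $w_0,\dots,w_n$ by
$$
n-2k=m-1+2r\,\mathbf 1_{k=0}-(r-1)(-1)^k-w_k.\tag{7}
$$
Substituting $r=1$ and $r=2$ shows that $w_k=0$ for $k\le r$, and that $2\le w_k\le2n$ for $k>r$.

## 3 Main Results

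The theorems rest on six lemmas. The first checks the codes $\mathfrak C_z$ and shows how to read the polygon from the states.

**Lemma 1.** *For admissible $z$, the code $\mathfrak C_z$ satisfies $A_i^2=I$ and $\operatorname{Tr}(\rho_xA_i)=(-1)^{x_i}b$ for all $x,i$. If $r=2$, then*
$$
\beta_{jk}=-\frac4{n^2}\,z_j\bar z_k.\tag{8}
$$

*Proof.* We drop $z$ from the notation.

Case 1: $r=1$. Here $U$ is unitary and $\Pi=I$, so $Z_i$ and $UZ_iU^*$ are involutions. By (5),
$$
b^2A_i^2=I-\tfrac14[Z_i,U][Z_i,U]^*=(1-\tfrac1n)I .
$$
Every row and column of $U$ is spread evenly over the $n$ neighbors of its index. Therefore
$$
\langle\psi_x|bA_i|\psi_x\rangle=(-1)^{x_i}\,\tfrac12\big(1+\tfrac{n-2}n\big)=(-1)^{x_i}b^2 .
$$

Case 2: $r=2$. The operator $Z_ic_i$ anticommutes with every $c_j$, and hence with $f^*$. Since $f^2=0$, we get $f^*[Z_i,f]f^*=0$. Multiplying on the left by $f$ gives $\Pi Z_i\Pi=UZ_iU^*$, so both operators equal $bA_i$.

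A vector $v\in\mathcal H_z$ satisfies $fv=0$. By (5),
$$
\|\Pi Z_iv\|_F^2=\|v\|_F^2-\|fZ_iv\|_F^2=(1-\tfrac2n)\|v\|_F^2 ,
$$
which proves $A_i^2=I$. The number $\langle\psi_x|bA_i|\psi_x\rangle$ equals $2\langle x|UZ_iU^*|x\rangle$ for even $x$, and $2\langle x|U^*Z_iU|x\rangle$ for odd $x$. Both are $(-1)^{x_i}(n-2)/n$.

Finally, $\langle\psi_x|\psi_y\rangle=2U_{xy}$ for $x\in E$ and $y\in O$. Hence
$$
\beta_{jk}(x)=16\kappa^4\langle x|c_jc_k^*c_jc_k^*|x\rangle=-\frac4{n^2}z_j\bar z_k .\qquad\square
$$

The second lemma is the converse of [2] with every discarded term retained.

**Lemma 2.** *Every code satisfies*
$$
\begin{aligned}
4nb\,\epsilon={}&\sum_i\Big(\|B_i-bA_i\|_S^2+b^2\tau\big(S^2(I-A_i^2)\big)+\frac{b^2}2\|[S,A_i]\|^2\Big)\\
&+2r\nu+(r-1)\|\Gamma\|_S^2+\sum_{k>r}w_kq_k .
\end{aligned}\tag{9}
$$
*All terms on the right are nonnegative. For both values of $r$, $\|\Gamma\|_S^2\le4n\epsilon$.*

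*Proof.* Cyclicity of the trace gives
$$
\sum_i\langle A_i,B_i\rangle_S=\sum_i\tau(A_iVZ_iV^*)=n(b-2\epsilon)
$$
and
$$
\|\Gamma\|_S^2=\tau(R\Sigma R\Sigma)=\sum_k(-1)^kq_k .
$$
In the same way, and then by (7),
$$
\sum_i\|B_i\|_S^2=\sum_k(n-2k)q_k=m-2r\nu-(r-1)\|\Gamma\|_S^2-\sum_kw_kq_k .
$$
Since $\tau(S^2)=1$, we also have
$$
\|A_i\|_S^2=1-\tau\big(S^2(I-A_i^2)\big)-\tfrac12\|[S,A_i]\|^2 .
$$
Expanding $\sum_i\|B_i-bA_i\|_S^2$ and using $nb^2=m$ yields (9).

The last claim is immediate for $r=2$. For $r=1$ we have $q_0\le1/2$, so
$$
\|\Gamma\|_S^2=2\sum_{k\text{ even}}q_k-1\le2\sum_{k\ge2}q_k\le4n\epsilon .\qquad\square
$$

The third lemma shows that the average state is nearly maximally mixed and that the individual states are nearly pure.

**Lemma 3.** *With $s=\sqrt{2r}$, we have $S\approx sI$ and $\frac1N\sum_x(1-\operatorname{Tr}\rho_x^2)\le n^C\epsilon$.*

*Proof.* Put $\xi=\|S-sI\|$ and $h=(S-sI)(S+sI)^{-1}$. Then $h$ is a Hermitian contraction commuting with $S$, and both $\|h\|$ and $\|hS\|$ are at most $\xi$. Put $F=\Omega^*hS\Omega=\Omega^*hV$, so that $\|F\|\le\xi$.

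Write $\doteq$ for equality of numbers up to an error $n^C(\xi\sqrt\epsilon+\epsilon)$. We evaluate
$$
\Theta=\sum_i\tau(FZ_iRZ_i)=\sum_i\langle B_i,hB_i\rangle_S
$$
in two ways.

For the first, (7) and (9) give
$$
\sum_iZ_iRZ_i=\sum_k(n-2k)R^{(k)}\approx(m-1)R+2rR^{(0)}-(r-1)\Sigma R\Sigma .
$$
We have $\tau(FR)=\tau(hS^2)$ and $|\tau(F\Sigma R\Sigma)|=|\tau(hS\Gamma S\Gamma)|\le\|\Gamma\|_S^2$. Moreover,
$$
\tau(FR^{(0)})=\frac1N\sum_x\operatorname{Tr}(\Omega_x^*h\rho_x\Omega_x)=\tau(h)-\frac1N\sum_x\operatorname{Tr}\big(\Omega_x^*h(I-\rho_x)\Omega_x\big).
$$
By Cauchy–Schwarz and $(I-\rho_x)^2\preceq I-\rho_x$, the last term has modulus at most $\xi\sqrt\nu$. Therefore
$$
\Theta\doteq(m-1)\tau(hS^2)+s^2\tau(h).\tag{10}
$$

For the second, (9) gives
$$
A_iSA_i-S=A_i[S,A_i]-(I-A_i^2)S\approx0 .
$$
It follows that $\langle A_i,hA_i\rangle_S=\tau(hS\,A_iSA_i)\doteq\tau(hS^2)$, and that
$$
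\|hA_i\|_S^2=\tau(h^2S\,A_iSA_i)\le(\xi+n^C\sqrt\epsilon)^2 .
$$
Write $B_i=bA_i+Y_i$, where $\|Y_i\|_S^2\le4n\epsilon$. Left multiplication by $h$ is a self-adjoint contraction for $\langle\cdot,\cdot\rangle_S$. The terms of $\langle B_i,hB_i\rangle_S$ that involve $Y_i$ thus have total modulus at most $2\|hA_i\|_S\|Y_i\|_S+\|Y_i\|_S^2$. Therefore
$$
\Theta\doteq m\,\tau(hS^2).\tag{11}
$$

Subtracting (10) from (11) gives
$$
\xi^2=\tau\big(h(S^2-s^2I)\big)\le n^C(\xi\sqrt\epsilon+\epsilon),
$$
so $\xi\le n^C\sqrt\epsilon$. Finally, $\|V-s\Omega\|=\xi$, and hence
$$
\frac1N\sum_x(1-\operatorname{Tr}\rho_x^2)=\frac1N\sum_x\|(I-\rho_x)^{1/2}V_x\|_F^2\le(s\sqrt\nu+\xi)^2\le n^C\epsilon .\qquad\square
$$

The fourth lemma is the main step. An *edge unitary in direction $j$* is a map $\mathbb C^O\to\mathbb C^E$ that sends each $|y\rangle$ to $|y\oplus e_j\rangle$ times a phase depending on $y$.

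**Lemma 4.** *Suppose that all states are pure. There are maps $W:\mathbb C^E\to\mathcal H$ and $W':\mathbb C^O\to\mathcal H$ with $WW^*=W'W'^*=I$, and edge unitaries $g_j$ in each direction $j\in[n]$, such that*
$$
V\approx\sqrt r\,(W,W'),\qquad 2bA_i\approx WZ_iW^*+W'Z_iW'^*,\tag{12}
$$
$$
U:=W^*W'\approx\kappa\sum_jg_j.\tag{13}
$$
*The unitaries $u_j=g_jg_n^*$, $j<n$, satisfy $u_ju_k\approx-u_ku_j$ for $j\ne k$. In addition,*
$$
u_j^2\approx-I\ \text{ if }r=1,\qquad\qquad\sum_{j<n}u_j^2\approx I\ \text{ if }r=2.\tag{14}
$$

*Proof.* Any two eigenvalues $\lambda,\mu$ of $S$ satisfy $|\sqrt{\lambda\mu}-s|^2\le|\lambda-s|^2+|\mu-s|^2$. Applying this entrywise in an eigenbasis of $S$, and using Lemma 3, gives $S^{1/2}XS^{1/2}\approx sX$ for every $X$ of operator norm at most $2$. Lemmas 2 and 3 now give
$$
V\approx s\Omega,\qquad B_i\approx bA_i,\qquad\Gamma\approx0,\qquad A_i^2\approx I .
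$$

Split $\Omega=(\Omega_E,\Omega_O)$ by parity. Since $2\Omega_E\Omega_E^*=I+\Gamma$ and $2\Omega_O\Omega_O^*=I-\Gamma$, there are polar decompositions
$$
\sqrt2\,\Omega_E=(I+\Gamma)^{1/2}W,\qquad\sqrt2\,\Omega_O=(I-\Gamma)^{1/2}W'
$$
with $WW^*=W'W'^*=I$. Thus $\sqrt2\,\Omega\approx(W,W')$, which proves (12).

The $E\times O$ block of $R=\Omega^*V$ is $\approx\frac s2U$. It contains only odd distances, and $R^{(k)}\approx0$ for $k\ge3$ by (9). Hence
$$
U\approx U^{(1)}.\tag{15}
$$

Put $G_i=WZ_iW^*$ and $G_i'=W'Z_iW'^*$, and note that
$$
W[Z_i,U]W'^*=G_i-G_i'.\tag{16}
$$
We next show that, as a function of $x\in E$,
$$
\alpha_i(x):=\sum_{y:\,y_i\ne x_i}|U_{xy}|^2\approx\kappa^2.\tag{17}
$$

Case 1: $r=1$. The maps $W,W'$ are unitary, so $G_i,G_i'$ are involutions. By (16) and (12),
$$
[Z_i,U][Z_i,U]^*=W^*\big(4I-(G_i+G_i')^2\big)W\approx\tfrac4nI .
$$
The diagonal of the left side is $4\alpha_i$, which proves (17).

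Case 2: $r=2$. Let $\Pi=W^*W=UU^*$ and $\Pi'=W'^*W'$. The columns of $V$ are unit vectors, so (12) gives $\Pi^{(0)}\approx\frac12I$ and $\Pi'^{(0)}\approx\frac12I$.

Put $\mathcal E(X)=\sum_kk\|X^{(k)}\|^2$. Since $\|U\|^2=\|\Pi\|^2=1/4$,
$$
\sum_i\tau(G_iG_i')=\frac n4-2\mathcal E(U),\qquad\sum_i\tau(G_i^2)=\frac n4-2\mathcal E(\Pi),
$$
and likewise for $G_i'$ and $\Pi'$. We have
$$
\mathcal E(U)\le\tfrac14+n\|U-U^{(1)}\|^2,\qquad\mathcal E(\Pi)\ge2\big(\tfrac14-\|\Pi^{(0)}\|^2\big)=\tfrac14-2\|\Pi^{(0)}-\tfrac12I\|^2 .
$$
The second bound uses that distinct even strings are at distance at least two, and that $\tau(\Pi)=1/4$. It holds for $\Pi'$ as well. Consequently
$$
\sum_i\|G_i-G_i'\|^2=4\mathcal E(U)-2\mathcal E(\Pi)-2\mathcal E(\Pi')\le n^C\epsilon .
$$
Together with (12), this gives
$$
G_i\approx G_i'\approx bA_i.\tag{18}
$$

Let $L=(I-\Pi)Z_i\Pi$. By (18), $L^*L=W^*(I-G_i^2)W\approx\frac2n\Pi$. The ranges of $\Pi$ and $I-\Pi$ both have dimension $d$, so $L^*L$ and $LL^*$ have the same eigenvalues on these respective ranges. Hence $LL^*\approx\frac2n(I-\Pi)$, and
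$$
[Z_i,\Pi][Z_i,\Pi]^*=L^*L+LL^*\approx\tfrac2nI .
$$
Its diagonal shows that $\alpha_i'(x):=\sum_{y:\,y_i\ne x_i}|\Pi_{xy}|^2\approx\frac1{2n}$.

By (18) we also have $\Pi Z_i\Pi=W^*G_iW\approx W^*G_i'W=UZ_iU^*$. The diagonal entries of the two sides are $(-1)^{x_i}(\Pi_{xx}-2\alpha_i'(x))$ and $(-1)^{x_i}(\Pi_{xx}-2\alpha_i(x))$. Thus $\alpha_i\approx\alpha_i'$, which proves (17).

Now consider both cases together. The difference $\alpha_i(x)-|U_{x,x\oplus e_i}|^2$ lies in $[0,1]$ and is at most the squared length of row $x$ of $U-U^{(1)}$. By (15) and (17), $|U_{x,x\oplus e_i}|^2\approx\kappa^2$, and so $|U_{x,x\oplus e_i}|\approx\kappa$. Let the $(x,x\oplus e_i)$ entry of $g_i$ be the phase of $U_{x,x\oplus e_i}$, or $1$ if that entry vanishes. Then (13) holds.

It remains to prove the relations among the $u_j$. If $r=1$, insert (13) into $UU^*=I$ and keep the entries with $x\oplus y=e_j\oplus e_k$. This gives $g_jg_k^*\approx-g_kg_j^*$ for $j\ne k$. Hence $u_j\approx-u_j^*$ and $u_ju_k^*\approx-u_ku_j^*$, and the claimed relations follow.

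If $r=2$, then (16) and (18) give
$$
U^*[Z_n,U]U^*=W'^*(G_n-G_n')W\approx0 .
$$
Put $g=\sum_{j<n}g_j$. Insert (13), multiply on the left by $Z_n$, and use $Z_ng=gZ_n$ and $Z_ng_n=-g_nZ_n$. The result is
$$
(g-g_n)^*\,g_n\,(g+g_n)^*\approx0 .
$$
Taking the adjoint and multiplying on the right by $g_n^*$ gives
$$
(u_1+\dots+u_{n-1})^2\approx I .
$$
The entries with $x\oplus y=e_j\oplus e_k$ give $u_ju_k+u_ku_j\approx0$, and the diagonal gives (14). $\square$

The fifth lemma puts the edge unitaries in standard form. Its averaging step follows the usual method for rounding approximate representations [15].

**Lemma 5.** *For the unitaries of Lemma 4, there is $z\in\mathbb T^n$ with $z_n=1$ and $u_j^2\approx-z_jI$ for all $j<n$. For any such $z$, there are diagonal unitaries $D$ on $\mathbb C^E$ and $D'$ on $\mathbb C^O$ such that $D^*g_jD'\approx c_j|_{\mathbb C^O}$ for all $j\in[n]$.*

*Proof.* The unitary $u_j^2$ is diagonal, with entries $\phi(x)$, say. Approximate anticommutation gives $u_ku_j^2u_k^*\approx u_j^2$, that is, $\phi(x\oplus e_k\oplus e_n)\approx\phi(x)$ for all $k<n$. Chaining at most $n-1$ such relations gives $\phi(x\oplus y)\approx\phi(x)$, uniformly in $y\in E$. Averaging the squared error over $y$ shows that $u_j^2\approx\phi(x_0)I$ for some $x_0\in E$. This proves the first claim.

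On $\mathbb C^E$, the operators $\tilde u_j=c_jc_n^*$ anticommute exactly and satisfy $\tilde u_j^2=-z_jI$. For $t\in\{0,1\}^{n-1}$, put $u^t=u_1^{t_1}\cdots u_{n-1}^{t_{n-1}}$, and define $\tilde u^t$ in the same way. At most $n$ uses of the relations give
$$
\tilde u_j\tilde u^t=\lambda_{j,t}\,\tilde u^{t\oplus e_j},\qquad u_ju^t\approx\lambda_{j,t}\,u^{t\oplus e_j},
$$
with the same phases $\lambda_{j,t}$.

For $x\in E$, define $D_x$ by $D_x\tilde u^t|x\rangle=u^t|x\rangle$ for all $t$. These two vectors are unit multiples of the same basis vector, which ranges over $E$ as $t$ varies. So $D_x$ is a diagonal unitary. Evaluating $u_jD_x-D_x\tilde u_j$ on the basis $\{\tilde u^t|x\rangle\}_t$ gives
$$
\frac1{|E|}\sum_{x\in E}\sum_{j<n}\|u_jD_x-D_x\tilde u_j\|^2=\frac1{2^{n-1}}\sum_t\sum_{j<n}\|u_ju^t-\lambda_{j,t}u^{t\oplus e_j}\|^2\le n^C\epsilon .
$$
Hence some $D=D_x$ satisfies $u_jD\approx D\tilde u_j$ for all $j<n$. The operator $D'=g_n^*Dc_n$ is a diagonal unitary on $\mathbb C^O$. It satisfies $g_nD'=Dc_n$, and $g_jD'=u_jDc_n\approx Dc_j$ for $j<n$. $\square$

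The last lemma closes a nearly closed polygon. This is where the parity of $n$ enters.

**Lemma 6.** *Let $z\in\mathbb T^n$ and suppose $\sigma:=|\sum_jz_j|\le1/2$. There is $z'\in\mathbb T^n$ with $\sum_jz_j'=0$ such that $\max_j|z_j-z_j'|$ is at most $\sqrt2\,\sigma$ for odd $n$, and at most $2\sqrt\sigma$ for even $n$.*

*Proof.* Regard $\sigma$ as a function on the flat torus. It is smooth wherever it is positive. At such a point, measure the angle $\theta_j$ of $z_j$ from the direction of $\sum_kz_k$. Then
$$
\sigma=\sum_j\cos\theta_j,\qquad|\nabla\sigma|^2=\sum_j\sin^2\theta_j .
$$
Since $1-|\cos\theta|\le\sin^2\theta$, the number $\sigma$ is within $|\nabla\sigma|^2$ of an integer of the same parity as $n$. For $0<\sigma\le1/2$, this gives $|\nabla\sigma|^2\ge1/2$ when $n$ is odd, and $|\nabla\sigma|^2\ge\sigma$ when $n$ is even.

Follow the path of steepest descent at unit speed for as long as $\sigma>0$. For odd $n$, $\sigma$ decreases at rate at least $1/\sqrt2$. For even $n$, $\sqrt\sigma$ decreases at rate at least $1/2$. The path therefore reaches a zero of $\sigma$ within the stated length. $\square$

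Combining the lemmas gives the stability theorem.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for $m\in\{n-1,n-2\}$, $m\ge1$. For every $(n,m)$ QRAC $\mathfrak C$ with gap $\epsilon$, there is an admissible $z$ with*
$$
\operatorname{dist}(\mathfrak C,\mathfrak C_z)\le n^C\epsilon^\gamma ,
$$
*where $\gamma$ is given by (3).*

*Proof.* Replace each $\rho_x$ by the projection onto a top eigenvector. This moves $\rho_x$ by $2(1-\lambda_{\max}(\rho_x))\le2(1-\operatorname{Tr}\rho_x^2)$ in trace norm. By Lemma 3, the code moves by at most $n^C\sqrt\epsilon$, and its new gap is at most $n^C\epsilon$. We may therefore assume that all states are pure.

Apply Lemmas 4 and 5. If $r=1$, then (14) lets us take $z=(1,\dots,1)$.

If $r=2$, then (14) gives $|\sum_jz_j|\le n^C\sqrt\epsilon$. If this modulus exceeds $1/2$, then $\epsilon\ge n^{-C}$, and the theorem holds because $\operatorname{dist}\le\sqrt8$. Otherwise, replace $z$ by the closed polygon from Lemma 6. This changes each $c_j$ by at most $n^C\epsilon^\gamma$ in operator norm.

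For the rest of the proof, let $\approx$ allow an error $n^C\epsilon^\gamma$. We now have an admissible $z$ with $D^*UD'\approx U_z$. Replace $W,W'$ by $WD,W'D'$, and change the phases of the columns of $V$ accordingly. This leaves the code and (12) unchanged, and gives
$$
U\approx U_z,\qquad W^*W=UU^*\approx\Pi_z .
$$

The restriction $J_0$ of $W$ to $\mathcal H_z$ maps between spaces of dimension $d$ and satisfies $J_0^*J_0\approx I$. A unitary polar factor $J$ of $J_0$ thus satisfies $J\approx J_0$. Hence
$$
J\Pi_z\approx W\Pi_z\approx WW^*W=W,\qquad JU_z\approx WU_z\approx WU=W' .
$$
Comparing (12) with (6) gives $A_i\approx JA_i^zJ^*$ and $V\approx(J\psi_x^z)_x$. For unit vectors, $\|\psi\psi^*-\varphi\varphi^*\|_1\le2\|\psi-\varphi\|_F$, so the theorem follows. $\square$

The case $\epsilon=0$ yields the classification.

**Theorem 2.** *For every $n\ge3$, the map $z\mapsto\mathfrak C_z$ induces a homeomorphism from $\mathcal M_n$ onto the space of equivalence classes of optimal $(n,n-2)$ QRACs.*

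*Proof.* Each $\mathfrak C_z$ is optimal by Lemmas 1 and 2. Conjugation by the diagonal unitary $|x\rangle\mapsto e^{\mathrm i\theta|x|}|x\rangle$, where $|x|$ is the Hamming weight, fixes each $Z_i$. It sends the operator $f$ for $z$ to $e^{-\mathrm i\theta}$ times the operator $f$ for $e^{2\mathrm i\theta}z$. Rotated polygons thus give equivalent codes, and the map is well defined.

The map is surjective by Theorem 1. It is injective because the invariants (8) determine every ratio $z_j/z_k$. It is continuous because $U_z$ and $\Pi_z$ depend continuously on $z$. A continuous bijection from a compact space to a metric space is a homeomorphism. $\square$

The dependence of (3) on the parity of $n$ is unavoidable.

**Theorem 3.** *Fix $n$ and $m\in\{n-1,n-2\}$ with $m\ge1$. There are a constant $\eta>0$ and $(n,m)$ QRACs with arbitrarily small gap $\epsilon>0$ whose distance from every optimal code is at least $\eta\,\epsilon^\gamma$.*

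*Proof.* Implied constants in this proof may depend on $n$, and $\theta>0$ is small.

Case 1: $\gamma=1/2$. Let $H=\sum_iA_i$, and let $0$ denote the all-zero string. In every optimal code, $\operatorname{Tr}(\rho_0H)=nb$ by Theorem 1 and Lemma 1. This must be the largest eigenvalue of $H$, since otherwise changing $\rho_0$ would improve the code. So the Lipschitz function $\|(H-nbI)\rho_0\|_F$ vanishes on all optimal codes.

In $\mathfrak C_z$ the operator $H$ is traceless, because $\Pi_z$ and $U_z^*U_z$ have constant diagonal. It therefore has a unit eigenvector $\varphi$ with eigenvalue below $nb$. Replace $\psi_0$ by $\cos\theta\,\psi_0+\sin\theta\,\varphi$. The gap is now of exact order $\theta^2$, while the Lipschitz function is of exact order $\theta$.

Case 2: $m=n-2$ and $n$ is even. Take the open polygon
$$
z=(e^{\mathrm i\theta},e^{-\mathrm i\theta},\underbrace{1,\dots,1}_{n/2-2},\underbrace{-1,\dots,-1}_{n/2}).
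$$
By (5), $f^2=O(\theta^2)$ and $ff^*f=f+O(\theta^2)$. Every singular value of the block $U:\mathbb C^O\to\mathbb C^E$ of $f$ is thus within $O(\theta^2)$ of $0$ or $1$. Rounding them gives a partial isometry $\hat U=U+O(\theta^2)$. It has rank $d$ because $\operatorname{Tr}UU^*=d$. Put $\hat\Pi=\hat U\hat U^*$.

Define a code by using $\hat U$ and $\hat\Pi$ in (6), then normalizing the vectors and replacing each observable by its sign. The identities in Case 2 of the proof of Lemma 1 hold up to $O(\theta^2)$. Hence these corrections are $O(\theta^2)$, and (8) holds up to $O(\theta^2)$. For this code,
$$
V=\sqrt2\,(\hat\Pi,\hat U)+O(\theta^2),\qquad S=2I+O(\theta^2),\qquad\Omega=\tfrac12V+O(\theta^2).
$$
It follows that $B_i-bA_i$, $[S,A_i]$, $\Gamma$ and $(I-\rho_x)\Omega_x$ are all $O(\theta^2)$. So is $R^{(k)}$ for $k\ge3$, since $U$, $UU^*$ and $U^*U$ vanish at those distances. Also $A_i^2=I$, and purity gives $\nu=\frac1N\sum_x\|(I-\rho_x)\Omega_x\|_F^2$. Identity (9) now gives $\epsilon=O(\theta^4)$.

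Let $\delta$ be the distance of this code from an optimal code $\mathfrak C_{z'}$, with $z'$ rotated so that $z_n'=z_n$. By (8), $|z_j-z_j'|=O(\delta+\theta^2)$ for all $j$. If every $z_j'$ were within angle $\theta/n$ of $z_j$, we would have
$$
\begin{aligned}
\operatorname{Re}\sum_jz_j'&\le2\cos\big((1-\tfrac1n)\theta\big)+\frac n2-2-\frac n2\cos\frac\theta n\\
&=-\Big(\big(1-\tfrac1n\big)^2-\frac1{4n}\Big)\theta^2+O(\theta^4)<0 .
\end{aligned}
$$
This is impossible for a closed polygon. Hence $\delta$ is at least a constant times $\theta$, uniformly in $z'$. In particular $\epsilon>0$, and the claim follows. $\square$

Call a code *real* if its states and observables are real matrices in some orthonormal basis of $\mathcal H$.

**Corollary 1.** *For even $n\ge4$, there are exactly $\frac12\binom n{n/2}$ equivalence classes of real optimal $(n,n-2)$ QRACs. They are obtained by splitting the bits into two equal halves and using the optimal $(n/2,n/2-1)$ code on each half. For odd $n\ge3$, every real $(n,n-2)$ QRAC satisfies*
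$$
P^{\mathfrak C}\le\frac12+\frac12\sqrt{\frac{n-2}n}-n^{-C}
$$
*for an absolute constant $C$.*

*Proof.* A real code has real invariants $\beta_{jk}$. Take $z$ from Theorem 1, rotated so that $z_n=1$. By (8), $|\operatorname{Im}z_j|\le n^C\epsilon^\gamma$ for all $j$.

Let $n$ be odd. The sum $\sum_j\operatorname{Re}z_j=0$ is within $\sum_j(\operatorname{Im}z_j)^2$ of an odd integer, as in the proof of Lemma 6. Thus $\sum_j(\operatorname{Im}z_j)^2\ge1$, and $\epsilon\ge n^{-C}$.

Let $n$ be even and $\epsilon=0$. Then $z$ is a balanced sign vector with $z_n=1$, which leaves at most $\frac12\binom n{n/2}$ classes. Each product code in the statement is real by (6), and is optimal because its bias is $\sqrt{1-2/n}$. For $j,k$ in different halves, its invariant $\beta_{jk}(x)$ is a product of two squared moduli of overlaps. By (8), this forces $z_j=-z_k$. Different splittings therefore give different classes. $\square$

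## 4 Discussion

An optimal $(n,n-2)$ QRAC is determined, up to a unitary, by one closed equilateral polygon. All these codes produce the same statistics, so the QRAC task does not reveal which polygon a device uses. By Theorem 1, an optimal or nearly optimal score in dimension $2^{n-2}$ certifies everything else about the states and measurements. For even $n$ this certification is less robust, because polygons near the collinear ones can be almost closed and yet relatively far from every closed polygon.

We have not optimized the power of $n$ in Theorem 1. We do not know whether the prefactor can be made independent of $n$.

## References

[1] A. Ambainis, A. Nayak, A. Ta-Shma, and U. Vazirani. Dense quantum coding and a lower bound for 1-way quantum automata. STOC 1999, 376–383.

[2] S. Tan and S. A. Jafar. Optimal average success probabilities of binary $(n,n-1)$ and $(n,n-2)$ quantum random access codes. arXiv:2607.10414 (2026).

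[3] T. Suzuki. Analytical construction of $(n,n-1)$ quantum random access codes saturating the conjectured bound. Phys. Rev. A 114, 012441 (2026).

[4] R. Kondo, Y. Sato, H. Yano, Y. Maeda, K. Ito, and N. Yamamoto. Random access codes: Explicit constructions, optimality, and classical-quantum gaps. arXiv:2604.21274 (2026).

[5] S. Akibue, R. Raymond, S. Tamaki, and K. Teramoto. Measurement geometry for quantum random access codes: Beyond Nayak bound and toward optimality. arXiv:2606.12700 (2026).

[6] T. Suzuki. Exact rigidity of optimal $(n,n-1)$ quantum random access codes. arXiv:2612.05055 (2026).

[7] H.-H. Lin and R. de Wolf. Getting almost all the bits from a quantum random access code. arXiv:2506.01903 (2025).

[8] J. M. Renes. Better bounds on optimal measurement and entanglement recovery, with applications to uncertainty and monogamy relations. Phys. Rev. A 96, 042328 (2017).

[9] A. Nayak. Optimal lower bounds for quantum automata and random access codes. FOCS 1999, 369–376.

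[10] A. Tavakoli, J. Kaniewski, T. Vértesi, D. Rosset, and N. Brunner. Self-testing quantum states and measurements in the prepare-and-measure scenario. Phys. Rev. A 98, 062307 (2018).

[11] M. Farkas and J. Kaniewski. Self-testing mutually unbiased bases in the prepare-and-measure scenario. Phys. Rev. A 99, 032316 (2019).

[12] I. B. Essayag and A. L. Zabokritskiy. Self-testing $n-1$ Bell pairs with a $2\times n$ magic rectangle. arXiv:2612.01489 (2026).

[13] M. Kapovich and J. Millson. On the moduli space of polygons in the Euclidean plane. J. Differential Geom. 42 (1995).

[14] V. Bargmann. Note on Wigner's theorem on symmetry operations. J. Math. Phys. 5, 862 (1964).

[15] W. T. Gowers and O. Hatami. Inverse and stability theorems for approximate representations of finite groups. Sb. Math. 208, 1784 (2017).
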